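# The Robustness Margin of Strongly Adaptive Tracking Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether strongly adaptive tracking control survives a small modeling error. Suppose the $d$-dimensional actions of a known stable linear system pass through an unknown matrix $M$ with $\|M-I\|\le\delta$. For every $\delta>0$, we show that any controller with dimension-free $\tilde O(\sqrt n)$ regret on all intervals of length $n$ when $M=I$ suffers regret $T/\mathrm{polylog}\,T$ for some such $M$ in high dimension. We then determine the full trade-off. Let $\beta=\arcsin(\delta)/\pi$ and $1\le m\le d\le T$. Nominal interval regret $m^\beta\sqrt n$ forces regret $m^\beta\sqrt{dT/m}$ under modeling error, and a deterministic controller attains this pair of rates, up to logarithms and arbitrarily small powers of $m$. In particular, interval regret $n^h$ has robustness margin exactly $\sin(\pi(h-1/2))$. Static regret has no such trade-off, so the conflict is caused by adaptivity itself.

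## 1 Introduction

A controller is designed for one system and then run on a slightly different one. A basic example is a misaligned actuator, for which the true dynamics are

$$x_{t+1}=A_tx_t+B_tMu_t+w_t,\qquad \|M-I\|\le\delta, \tag{1}$$

with $A_t,B_t$ known and $M$ fixed but unknown.

For $M=I$, Zhang, Cutkosky and Paschalidis [ZCP22] track adversarial targets with regret $\tilde O(\sqrt{|\mathcal I|})$ against the best constant action on every interval $\mathcal I$. Their bound is free of the dimension, and their disturbance may react to the current action. They list modeling error among the effects that $w_t$ can represent. However, moving $B_t(M-I)u_t$ into $w_t$ changes the benchmark. The comparator is then driven by the error of the controller's actions, and no longer by the error of its own.

This paper asks whether their guarantee extends to the true system (1). It does not, for any controller. Keeping the guarantee even at the single point $M=I$ forces almost linear regret at some nearby $M$. The reason is that a strongly adaptive controller must bet on every short trend, and a small misalignment can turn these bets into losses.

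### 1.1 Our contribution

We work first in online linear optimization (OLO) and then transfer the results to control.

1. We prove a lower bound that trades nominal interval regret against regret under modeling error, in every dimension. (Section 2)
2. We give a deterministic algorithm that matches its exponents along the whole trade-off curve, with guarantees on every interval. We also show that the trade-off disappears for static regret. (Section 3)
3. We carry the lower bound and the algorithm over to adversarial tracking. (Section 4)

With $\beta=\arcsin(\delta)/\pi$ and $1\le m\le d\le T$, the OLO results read as follows, up to logarithmic factors.

| Regret required when $M=I$ | Best possible regret on $[1:T]$ for the worst $M$ |
|---|---|
| No requirement | $d^\beta\sqrt T$ |
| $\sqrt T$ on $[1:T]$ | $d^\beta\sqrt T$ |
| $m^\beta\sqrt n$ on all intervals of length $n$ | $m^{\beta\pm o(1)}\sqrt{dT/m}$ |
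| $\sqrt n$ on all intervals of length $n$, as in [ZCP22] | $\sqrt{dT}$ |

### 1.2 Background and notation

**Strong adaptivity.** Regret $\tilde O(\sqrt{|\mathcal I|})$ on all intervals goes back to [DGS15, JOWW17]. The version with memory in [ZCP22] was recently improved by Jacobsen et al. [JEQZ26], who allow moving comparators and time-varying movement costs. All these works assume exact gradients. Our lower bound applies to each of their algorithms, since it uses only the interval guarantee.

**Unknown dynamics.** Hazan, Kakade and Singh [HKS20] identify an unknown system by random exploration. This costs polynomial factors in the dimension and needs disturbances that ignore the exploration. Minasyan et al. [MGSH21] prove a linear lower bound proportional to the time variation of an unknown system. That bound vanishes for our hard systems, which are time-invariant.

**Robustness.** Optimal and adaptive controllers can have poor stability margins [Doy78, RVAS82]. Recent work studies stability or convergence under modeling error for online controllers and feedback optimization [CSB19, CGHM21, LS24]. In our setting the plant is stable and the actions are bounded, so the state is always bounded. The margin we compute concerns regret.

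**Borrowed ideas.** Bode [Bod45] showed that a fractional integrator trades gain for phase margin. Our base learner is a projected form of it, analyzed by a positivity argument in the tradition of [Zam66]. Our hard gradients have the correlations of fractionally differenced noise [Hos81]. Inverting a learned matrix is a form of the fixed-point reduction for $\Phi$-regret [GGM08], which by itself gives static bounds of order $\sqrt{dT}$. Threshold batching and the hierarchy of confidence weights follow [ZCP22, Cut20]. We treat memory as delayed feedback, as in [FS20, AIEC26], and remove the delay by interleaving [WO02].

**Notation.** Norms are Euclidean or spectral, and $\Pi$ projects onto the unit ball. Put $d_n=\min(d,n)$ and $m_n=\min(m,n)$. For an interval $J$, let $S_J=\sum_{t\in J}g_t$, and let $\mathrm{osc}_J$ be the maximum of $\|S_{J'}\|$ over intervals $J'\subseteq J$. We assume $T\ge3$. The symbol $\tilde O$ hides powers of $\log T$. Hidden constants may depend on the parameters $\delta,r,b$ below, but never on $d$ or $m$.

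## 2 A lower bound for misaligned OLO

### 2.1 Problem setting of misaligned OLO

Fix $\delta\in(0,1)$ and a comparator radius $r\in(0,1]$. Define

$$\theta=\arcsin\delta,\qquad \beta=\theta/\pi,\qquad \mathcal M_\delta=\{M\in\mathbb R^{d\times d}:\|M-I\|\le\delta\}.$$

In round $t$ the player picks $u_t\in\mathbb R^d$ with $\|u_t\|\le1$ and then observes $g_t$ with $\|g_t\|\le1$. Its loss is $\langle g_t,Mu_t\rangle$ for a hidden $M\in\mathcal M_\delta$, and this value is not revealed. Let

$$\mathrm{Reg}_{\mathcal I}(M,v)=\sum_{t\in\mathcal I}\langle g_t,M(u_t-v)\rangle,\qquad \mathrm{Reg}_{\mathcal I}(M)=\max_{\|v\|\le r}\mathrm{Reg}_{\mathcal I}(M,v).$$

We call $\mathrm{Reg}_{\mathcal I}(I)$ the *nominal* regret.

**Remark 1.** The player needs slightly more range than the comparator. Take $d=2$ and $g_t=e_1$, and let $M$ be $\cos\theta$ times the rotation by $\pm\theta$, with a random sign. Then $M\in\mathcal M_\delta$ and $\mathbb EM=\cos^2\theta\, I$, so the expected regret is at least $T\cos\theta\,(r-\cos\theta)$. Our upper bounds hold for every $r<\cos\theta$. Our lower bounds hold for every $r>0$, however small.

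### 2.2 The cost of nominal adaptivity

**Theorem 1.** *Let $0<b<\beta$. There are $c,C>0$, depending only on $\delta,r,b$, such that the following holds for every algorithm, possibly randomized.*

1. *Let $1\le m\le c\,d_T$. Suppose $\mathbb E\,\mathrm{Reg}_{\mathcal I}(I)\le m^b\sqrt{|\mathcal I|}$ for all intervals and all gradient sequences. Then some $M\in\mathcal M_\delta$ and some fixed sequence give*
$$\mathbb E\,\mathrm{Reg}_{[1:T]}(M,0)\ge c\,m^b\sqrt{d_TT/m}.$$
2. *Let $K\ge2$ and $d\ge T\ge K^C$. Suppose $\mathbb E\,\mathrm{Reg}_{\mathcal I}(I)\le K|\mathcal I|^{1/2+b}$ for all intervals and all gradient sequences. Then some $M\in\mathcal M_\delta$ and some fixed sequence give*
$$\mathbb E\,\mathrm{Reg}_{[1:T]}(M,0)\ge T/K^C.$$

The comparator in both conclusions is zero, so the algorithm loses this much relative to never acting. The guarantee of [ZCP22] satisfies Part 2 with $K=\mathrm{polylog}\,T$, for every $\delta>0$. The exponent $C$ grows as $\delta$ shrinks, so for small errors the conclusion is asymptotic.

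The proof, in Appendix A, builds gradients whose sums over $n$ rounds grow faster than the nominal regret bound allows. The algorithm must therefore make a steady nominal profit. The same gradients are unpredictable when viewed through a hidden matrix $M'$ close to $I$, so the expected profit under $M'$ is zero. Profit is affine in the matrix. Continuing along the line from $I$ past $M'$ turns it into a steady loss.

## 3 Strongly adaptive misaligned OLO

We now construct a matching algorithm. Throughout this section, $r<\cos\theta$. The usual meta-algorithms do not apply, because they compare the losses of their subroutines and here those losses are unknown.

### 3.1 Preliminary: fractional gradient descent

Let $\alpha=1-2\beta$ and define weights by $1-(1-z)^\alpha=\sum_{j\ge1}p_jz^j$. They are positive and sum to one. The base learner takes a gradient step from a heavy-tailed average of its past iterates.

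> **Algorithm 1: Fractional gradient descent** (step size $\eta$).
> Set $u_t=0$ for $t\le1$. After observing $g_t$, set
> $$u_{t+1}=\Pi\Big(\sum_{j\ge1}p_ju_{t+1-j}-\eta g_t\Big).$$

**Lemma 1.** *For every interval $J$, every $M\in\mathcal M_\delta$ and every $\|v\|\le\cos\theta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_J(M,v)\le 22|J|^{2\beta}/\eta+4\eta|J|.$$

### 3.2 Subroutine for one time scale

For now, give the player a weak *side channel* $y_t$ that bypasses $M$, and write

$$\mathcal R_J(M,v)=\sum_{t\in J}\langle g_t,M(u_t-v)+y_t\rangle.$$

The meta-algorithm will simulate this channel by learning $M$. That is the only step whose cost depends on $d$, and the cost is proportional to the size of $y_t$.

Let $\rho=(1+r/\cos\theta)/2$ and $\sigma_0=(1-\delta)\cos\theta$. Given $\mu$, put

$$\eta=\mu^{\beta-1/2},\qquad \lambda=104\,\eta/\sigma_0,\qquad \Lambda=136\,\mu^{1/2+\beta}/\sigma_0.$$

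We always take $\mu\ge\mu_0$, where the constant $\mu_0\ge2$ is large enough that $\lambda<1$ and

$$\frac{\rho}{1-\lambda}+\frac{\lambda}{1-\delta}\le1. \tag{2}$$

> **Algorithm 2: Subroutine** (parameters $\mu\ge\mu_0$, $\tau\ge1$ and an integer $s\ge1$).
> 1. Stage $i=1,\dots,s$ has a threshold $\tau_i=\tau\Lambda^{i-1}$, an accumulator $Z^{(i)}=0$, and a copy of Algorithm 1 with step $\eta$ and current output $u^{(i)}$.
> 2. In round $t$, output $u_t=\rho\sum_i\lambda^{s-i}u^{(i)}$. Output $y_t=-\rho\lambda^sZ^{(1)}/\tau$ if $\tau>1$, and $y_t=0$ if $\tau=1$.
> 3. Add $g_t$ to every accumulator. If $\|Z^{(i)}\|\ge\tau_i$, stage $i$ *closes a batch*: it sends $Z^{(i)}/(2\tau_i)$ to its copy and resets $Z^{(i)}$ to zero.

Each stage earns enough to pay for the updates of the next, slower stage. The side channel pays for the first stage.

**Lemma 2.** *Algorithm 2 has $\|u_t\|\le\rho/(1-\lambda)$ and $\|y_t\|\le\lambda^s$. For every interval $J$, every $M\in\mathcal M_\delta$ and every $\|v\|\le\rho\cos\theta$,*
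$$\mathcal R_J(M,v)\le\Lambda\min(\tau_s,\mathrm{osc}_J)+\lambda^s|J|/\tau.$$

The term $\mathrm{osc}_J$ shows that a slow subroutine does little harm on a short interval unless its input has a trend there.

### 3.3 Meta-algorithm

Fix $b\in(\beta,1/2)$ and $1\le m\le d$. Round the horizon up to $T=2^K$. Choose a constant $\mu\ge\mu_0$ so large that $\Lambda\le\mu^{1/2+b}$ and $\lambda\le\mu^{b-1/2}$. Define

$$\phi(n)=m_n^b\sqrt n,\qquad \Phi_k=2\Lambda\phi(2^k),\qquad \sigma=(1-\delta)(\rho\cos\theta-r).$$

A *block of level $k$* is an interval $[i2^k+1:(i+1)2^k]$.

We use the following known result ([JOWW17]; also [ZCP22, Theorem 2] without memory). On a compact convex subset of a Euclidean ball of radius $R$, with linear losses of norm at most one, a deterministic algorithm has regret at most $R\sqrt{|\mathcal I|}\,\mathrm{polylog}\,T$ on every interval. Call this algorithm SA.

> **Algorithm 3: Meta-algorithm.**
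>
> *Initialization.* For $k=0,\dots,K$ and $n=2^k$, level $k$ runs Algorithm 2 with $\tau=\sqrt{n/m_n}$ and the least $s\ge1$ such that $\mu^s\ge m_n$. Its outputs are $(u_t^k,y_t^k)$. One copy of SA outputs $\Delta_t\in\mathcal M_\delta-I$, using the Frobenius norm. Another outputs $\zeta_t\in[0,1]$. Let $\varepsilon=m^{b-1/2}/(1-\delta)$.
>
> *Round $t$.*
> 1. If a block of level $k$ begins, set the confidence $z^k=1/T$ and start a new *epoch* for level $k$.
> 2. Let $(\bar u_t,\bar y_t)=\sum_k z^k\prod_{j<k}(1-z^j)\,(u_t^k,y_t^k)$.
> 3. Play $u_t=\bar u_t+f_t$, where $f_t=(I+\zeta_t\Delta_t)^{-1}\bar y_t$. Observe $g_t$.
> 4. Send $g_t^k=\prod_{j<k}(1-z^j)\,g_t$ to each level $k$.
> 5. If $z^k<1$ and the sum of $g^k$ over the current epoch has norm at least $2\Phi_k/\sigma$, double $z^k$ and start a new epoch.
> 6. Send the losses $\Delta\mapsto-\langle g_t,\Delta f_t\rangle/\varepsilon$ and $\zeta\mapsto-\zeta\langle g_t,\Delta_tf_t\rangle/\varepsilon$ to the two copies of SA.

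Line 5 never looks at a loss. Because the subroutine has more range than the comparator, a large gradient sum certifies that its regret was negative for *every* $M\in\mathcal M_\delta$. Line 4 then removes that trend from the input of the slower levels.

**Theorem 2.** *Let $r<\cos\theta$, $b\in(\beta,1/2)$ and $1\le m\le d$. Algorithm 3 plays in the unit ball. On every interval $\mathcal I$ of length $n$,*
$$\mathrm{Reg}_{\mathcal I}(I)=\tilde O\big(m_n^b\sqrt n\big),\qquad \max_{M\in\mathcal M_\delta}\mathrm{Reg}_{\mathcal I}(M)=\tilde O\big(m_n^b\sqrt{d_nn/m_n}\big).$$

Theorem 1 holds for all $b<\beta$ and Theorem 2 for all $b>\beta$, so the exponents match. For $m=1$, they match up to logarithms.

For $h\in[1/2,1)$, call $\delta\ge0$ *tolerable* if, for some $r,\epsilon>0$, one can combine nominal interval regret $\tilde O(n^h)$ with regret $O(T^{1-\epsilon})$ on $[1:T]$ for all $M\in\mathcal M_\delta$, both uniformly in $d$. The *robustness margin* is the supremum of the tolerable $\delta<1$.

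**Corollary 1.** *The robustness margin of interval regret $n^h$ is $\sin(\pi(h-1/2))$. For strong adaptivity, it is zero.*

Indeed, if $\beta>h-1/2$, apply Part 2 of Theorem 1 with $b\in(h-1/2,\beta)$. If $0<\beta<h-1/2$, apply Theorem 2 with $b=h-1/2$ and $m=d$.

### 3.4 Difference with static regret

If the nominal guarantee is required only on $[1:T]$, it costs almost nothing.

**Theorem 3.** *Let $0<r<\cos\theta$.*

1. *The minimax regret on $[1:T]$, over $M\in\mathcal M_\delta$ and all gradient sequences, is $\Theta(d_T^\beta\sqrt T)$.*
2. *One deterministic algorithm has $\mathrm{Reg}_{[1:T]}(I)\le43\sqrt T$ and $\mathrm{Reg}_{[1:T]}(M)=O(d_T^\beta\sqrt T\log T)$ for all $M\in\mathcal M_\delta$.*

A static algorithm can save its early nominal profit and spend it later on caution. A strongly adaptive algorithm cannot, since its regret is also measured on intervals that begin after the profit was made.

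## 4 Adversarial tracking under modeling error

### 4.1 Problem setting of misaligned tracking

Consider (1) with $u_t\in\mathbb R^d$ and the assumptions of [ZCP22]:

$$\|A_t\|\le1-\gamma,\qquad \|B_t\|\le\kappa,\qquad \|u_t\|\le U,\qquad \|w_t\|\le W.$$

The controller observes $x_t$ and chooses $u_t$. The adversary sees $u_t$ and chooses $w_t$ and a convex $L$-Lipschitz loss $l_t$ of the state, such as $\|x-x_t^*\|$. The loss function is then revealed.

The *tracking regret* on $\mathcal I$ is the maximum of $\sum_{t\in\mathcal I}[l_t(x_t)-l_t(x_t^C)]$. Here $x^C$ follows (1) with the same $M$, initial state and disturbances. Its actions have norm at most $U$, and on $\mathcal I$ they equal a constant of norm at most $rU$.

### 4.2 Reduction to misaligned OLO

**Theorem 4.**

1. *Take $A_t=0$, $B_t=I$, $U=L=1$, $W\ge\delta$ and horizon $T+1$. Theorem 1 holds for every controller, with tracking regret in place of OLO regret.*
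2. *For every system in Section 4.1, and for $r,b,m$ as in Theorem 2, a deterministic controller satisfies both bounds of Theorem 2 for tracking regret. Here $\tilde O$ also hides polynomial factors in $\kappa,L,U,\gamma^{-1}$.*

The guarantee of [ZCP22, Theorem 3] omits the first $O(\log T)$ rounds. Assigning zero loss to those rounds shows that Part 1 applies to it as well.

**Remark 2.** Part 1 uses the disturbance $w_t=(I-M)u_t$, which conceals $M$. The protocol of [ZCP22] permits it. For a deterministic controller, such as theirs, this disturbance sequence can be fixed before the game starts.

**Remark 3.** Unlike [ZCP22], we exclude losses on the commanded action, and this is necessary. In the system of Part 1, take $d=1$, the loss $x_t-u_t$, and $M=1\pm\delta$ concealed as above. For one of the two signs, the regret is at least $\delta rT-O(1)$.

## 5 Conclusion

Dimension-free strongly adaptive tracking requires an exact model. Tolerating a relative error $\delta$ raises the optimal interval exponent from $1/2$ to $1/2+\arcsin(\delta)/\pi$, even on the nominal system. Two questions remain. Our trade-off bounds differ by logarithms and a factor $m^{o(1)}$. Also, our control lower bound does not cover randomized controllers facing oblivious disturbances.

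# Appendix

**Organization.** Appendices A, B and C prove the results of Sections 2, 3 and 4, respectively.

## A Details on the lower bound

### A.1 Auxiliary lemmas

The first lemma gives strongly correlated vectors, each of which a small perturbation makes orthogonal to all its predecessors.

**Lemma 3.** *There is $c_0=c_0(\delta)>0$ with the following property. For every $n$ there are $Q\in\mathbb R^{n\times n}$ with $\|Q-I\|\le\delta$ and unit vectors $a_1,\dots,a_n\in\mathbb R^n$ such that*

1. *$a_j\in\mathrm{span}(e_1,\dots,e_j)$ and $Qa_j\in\mathrm{span}(e_j,\dots,e_n)$;*
2. *$\langle a_i,a_j\rangle\ge c_0^2\ell^{2\beta-1}$ for every integer $\ell>|i-j|$.*

*Proof.* Write $(1-z)^{-\beta}=\sum_{k\ge0}f_kz^k$. The $f_k$ are positive, decreasing and of order $k^{\beta-1}$, so they are square summable. Work in the real Hilbert space of $L^2$ functions on the circle with real Fourier coefficients. Put

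$$\varphi(\omega)=(1-e^{\mathrm i\omega})^{-\beta}/\|f\|_2,\qquad a_j=e^{\mathrm ij\omega}\,\overline\varphi.$$

The Fourier support of $a_j$ is $(-\infty,j]$, so the $a_j$ are linearly independent. For $|i-j|<\ell$,

$$\|f\|_2^2\,\langle a_i,a_j\rangle=\sum_kf_kf_{k+|i-j|}\ge\ell f_{2\ell}^2.$$

This gives Part 2.

Let $\mathsf Q$ be multiplication by $\cos\theta\cdot\varphi/\overline\varphi$. This symbol is conjugate symmetric, so $\mathsf Q$ preserves the real space. Since $|\arg(1-e^{\mathrm i\omega})|\le\pi/2$, the symbol equals $\cos\theta\,e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi\beta=\theta$. Hence

$$|\cos\theta\,e^{\mathrm i\vartheta}-1|^2=1-2\cos\theta\cos\vartheta+\cos^2\theta\le\sin^2\theta,$$

and $\|\mathsf Q-I\|\le\delta$. Moreover, $\mathsf Qa_j=\cos\theta\,e^{\mathrm ij\omega}\varphi$ has Fourier support $[j,\infty)$. It is therefore orthogonal to $a_i$ for $i<j$.

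Let $Q$ be the compression of $\mathsf Q$ to $\mathrm{span}(a_1,\dots,a_n)$, written in the Gram–Schmidt basis of these vectors. Compression preserves both the norm bound and the orthogonality. ∎

The next lemma hides $Q$ behind random signs. Each sign is revealed gradually by a random walk, so that one coordinate lasts about $k^2$ rounds.

**Lemma 4.** *There are $c_1,\ell_0>0$, depending only on $\delta$, with the following property. Let $q,k\ge1$ and $\ell\ge\ell_0$ be integers with $q\ell\le d$. Consider $q$ consecutive windows of $2\ell k^2$ rounds each. There is a joint distribution of $M\in\mathcal M_\delta$ and gradients $\|g_t\|\le1$ on these rounds such that*

1. *$\mathbb E[M^\top g_t\mid g_1,\dots,g_{t-1}]=0$ for all $t$;*
2. *$\mathbb E\|S_J\|\ge c_1k\ell^{1/2+\beta}$ for every window $J$.*

*Proof.* We use the first $n=q\ell$ coordinates and let $M$ be the identity on the others.

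**Step 1: The construction.** Take $Q$ and $a_j$ from Lemma 3. Write $a_j=\bar a_j+a_{jj}e_j$ with $\bar a_j\in\mathrm{span}(e_1,\dots,e_{j-1})$, and put $\chi_j=(Q\bar a_j)_j/Q_{jj}$. Since $(Q\bar a_j)_j=((Q-I)\bar a_j)_j$ and $Q_{jj}\ge1-\delta$, we have $1+|\chi_j|\le1/(1-\delta)$.

For each $j$, take an independent simple random walk from $0$ with steps $\pm1/k$. Let $T_j$ be the first time it reaches $\{-1,1\}$, and let $\epsilon_j$ be the point reached. The gambler's ruin formulas give $\mathbb ET_j=k^2$ and $\mathrm{Var}\,T_j=\frac23k^2(k^2-1)$. Set $\Sigma=\mathrm{diag}(\epsilon_j)$ and $M^\top=\Sigma Q\Sigma$, so that $M\in\mathcal M_\delta$.

Assign $\ell$ consecutive walks to each window. Run them one after another, one step per round. If they finish early, set $g_t=0$ for the rest of the window. If the window ends first, discard the remaining steps. When walk $j$ moves from $x$ to $x+\xi/k$ in round $t$, set $g_t=\frac{1-\delta}2\tilde g_t$, where

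$$\tilde g_t=(a_{jj}+\chi_jx^2)\,\xi\,e_j+\frac1k\big(\Sigma\bar a_j-\chi_jx\,e_j\big).$$

Then $\|g_t\|\le1$.

**Step 2: Unpredictability.** Condition on the complete walks of earlier windows and on the steps already taken in the current window. These determine the past gradients, the pair $(j,x)$, and $\epsilon_1,\dots,\epsilon_{j-1}$. The stopped walk is a bounded martingale, so conditionally

$$\mathbb E\xi=0,\qquad \mathbb E\epsilon_j=x,\qquad \mathbb E[\epsilon_j\xi]=\mathbb E[(x+\xi/k)\xi]=1/k.$$

Coordinate $i$ of $M^\top\tilde g_t$ equals

$$\epsilon_i\Big[Q_{ij}\epsilon_j\Big((a_{jj}+\chi_jx^2)\xi-\frac{\chi_jx}k\Big)+\frac{(Q\bar a_j)_i}k\Big].$$

Its conditional mean vanishes in each of three cases.

- If $i<j$, the mean is $\epsilon_i(Qa_j)_i/k$, which is zero by Lemma 3.
- If $i=j$, the mean is $x\big((Q\bar a_j)_j-Q_{jj}\chi_j\big)/k=0$.
- If $i>j$, then $\epsilon_i$ is a fair sign independent of the bracket.

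**Step 3: Large sums.** Fix a window. Summing $\tilde g$ over all steps of its walks, including any discarded ones, gives

$$\tilde S=\frac1k\Sigma\sum_jT_ja_j+\sum_jR_je_j,\qquad R_j=\sum(a_{jj}+\chi_jx^2)\xi-\frac1k\sum(\chi_jx+a_{jj}\epsilon_j).$$

The two sums in $R_j$ run over the steps of walk $j$. The first is a martingale with $L^2$ norm at most $k/(1-\delta)$. The second term has absolute value at most $T_j/(k(1-\delta))$. Thus $\mathbb ER_j^2\le6k^2/(1-\delta)^2$.

For $\ell\ge11$, the inequalities of Chebyshev and Markov show that, with probability at least $1/2$,

$$\tfrac12\ell k^2\le\sum_jT_j\le\tfrac32\ell k^2\qquad\text{and}\qquad\sum_jR_j^2\le\frac{25\,\ell k^2}{(1-\delta)^2}.$$

On this event no step is discarded. Part 2 of Lemma 3 gives $\|\sum_jT_ja_j\|\ge c_0\ell^{\beta-1/2}\sum_jT_j$, so

$$\|\tilde S\|\ge\frac{c_0}2k\ell^{1/2+\beta}-\frac{5k\sqrt\ell}{1-\delta}\ge\frac{c_0}4k\ell^{1/2+\beta}$$

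once $\ell_0$ is large enough. Take $c_1=(1-\delta)c_0/16$. ∎

### A.2 Proof of Theorem 1

**Step 1: Extrapolation.** Choose $\delta'<\delta$ with $\beta'=\arcsin(\delta')/\pi>b$. Draw $M'$ and the gradients from Lemma 4 for $\delta'$, with $2q\ell k^2\le T$, and pad with zero gradients. Set

$$M=I+\frac\delta{\delta'}(M'-I)\in\mathcal M_\delta.$$

Part 1 of Lemma 4 gives $\mathbb E\langle g_t,M'u_t\rangle=0$. Hence

$$\mathbb E\,\mathrm{Reg}_{[1:T]}(M,0)=-\Big(\frac\delta{\delta'}-1\Big)\,\mathbb E\sum_t\langle g_t,u_t\rangle.$$

Let $\psi(n)$ be the assumed nominal bound for length $n$. On each window, $\mathrm{Reg}_J(I)=\sum_J\langle g_t,u_t\rangle+r\|S_J\|$. Part 2 of Lemma 4 therefore yields

$$\mathbb E\,\mathrm{Reg}_{[1:T]}(M,0)\ge\Big(\frac\delta{\delta'}-1\Big)\,q\,\Big[rc_1k\ell^{1/2+\beta'}-\psi(2\ell k^2)\Big]. \tag{3}$$

The instance is independent of the algorithm's randomness, so some fixed instance also satisfies (3).

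**Step 2: Part 1.** Choose a constant $C'\ge\ell_0$ with $rc_1(C')^{\beta'}\ge3$. Set

$$\ell=\lceil C'm\rceil,\qquad q=\lfloor d_T/(2\ell)\rfloor,\qquad k=\lfloor\sqrt{T/d_T}\rfloor.$$

If $c$ is small enough, then $q\ge1$. The bracket in (3) is at least $(3-\sqrt2)\,k\sqrt\ell\,m^b$. Also $q\ge d_T/(4\ell)$ and $k\ge\frac12\sqrt{T/d_T}$. Multiplying these bounds proves Part 1.

**Step 3: Part 2.** Set $k=1$. Let $\ell\ge\ell_0$ be the least integer with $rc_1\ell^{\beta'-b}\ge3K$, and let $q=\lfloor T/(2\ell)\rfloor$. Since $K\ge2$, we have $\ell\le K^{O(1)}$. The bracket in (3) is at least $K\ell^{1/2+b}\ge1$. Part 2 follows for large enough $C$. ∎

## B Details on strongly adaptive misaligned OLO

### B.1 Analysis of Algorithm 1

**Lemma 5.** *Let $M\in\mathcal M_\delta$.*

1. *For every nonzero $z\in\mathbb C^d$, $|\arg(z^*Mz)|\le\theta$.*
2. *If $\|u\|=1$ and $\|v\|\le\cos\theta$, then $\langle u,M(u-v)\rangle\ge0$.*

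*Proof.* Part 1 follows from $|z^*Mz-\|z\|^2|\le\sin\theta\,\|z\|^2$. For Part 2, put $a=M^\top u$. Expanding $\|a-u\|^2\le\sin^2\theta$ gives $2\langle a,u\rangle\ge\|a\|^2+\cos^2\theta\ge2\|a\|\cos\theta\ge2\langle a,v\rangle$. ∎

*Proof of Lemma 1.* Write $\tilde u_t=u_{t+1}$. For a sequence $x$, let $(Dx)_t=x_t-\sum_{j\ge1}p_jx_{t-j}$. Thus $D$ is convolution with the coefficients of $(1-z)^\alpha$.

**Step 1: Movement.** The average $\sum_jp_j\tilde u_{t-j}$ lies in the unit ball and $\Pi$ is nonexpansive, so $\|(D\tilde u)_t\|\le\eta$. Now $1-z=(1-z)^{1-\alpha}(1-z)^\alpha$, and the coefficients of $(1-z)^{1-\alpha}$ have absolute sum $2$. Hence $\|\tilde u_t-u_t\|\le2\eta$. Since $\|M\|\le2$, replacing $u_t$ by $\tilde u_t$ changes the regret by at most $4\eta|J|$.

**Step 2: Decomposition.** The update can be written $\eta g_t=-(D\tilde u)_t-\nu_t\tilde u_t$, where $\nu_t\ge0$, and $\nu_t>0$ only if $\|\tilde u_t\|=1$.

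Let $J$ start at $t_0$. Put $x_t=\tilde u_t-v$ on $J$ and $x_t=0$ elsewhere. Since the $p_j$ sum to one, for $t\in J$ we have

$$(D\tilde u)_t=(Dx)_t-h_t,\qquad h_t=\sum_{i<t_0}p_{t-i}(\tilde u_i-v).$$

Therefore

$$\eta\sum_J\langle g_t,Mx_t\rangle=-\sum_J\langle(Dx)_t,Mx_t\rangle-\sum_J\nu_t\langle\tilde u_t,Mx_t\rangle+\sum_J\langle h_t,Mx_t\rangle. \tag{4}$$

**Step 3: The three sums.** By Parseval's identity, the first sum on the right equals

$$\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm{Re}\Big[\overline{(1-e^{\mathrm i\omega})^\alpha}\;\hat x(\omega)^*M\hat x(\omega)\Big]d\omega.$$

By Lemma 5, the bracket is zero or has argument at most $\alpha\pi/2+\theta=\pi/2$ in absolute value. So this sum is nonnegative. The second sum is nonnegative by Part 2 of Lemma 5.

For the third, let $P_j=\sum_{i>j}p_i$. Then $\|h_t\|\le2P_{t-t_0}$ and $\|Mx_t\|\le4$. The $P_j$ have generating function $(1-z)^{-2\beta}$, so

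$$\sum_{j<n}P_j=\prod_{i=1}^{n-1}\Big(1+\frac{2\beta}i\Big)\le e\,n^{2\beta}.$$

Thus (4) is at most $8e|J|^{2\beta}\le22|J|^{2\beta}$. Together with Step 1, this proves the lemma. ∎

We will also use the following *range argument*. Suppose a regret on $J$ is at most $\Phi$ for all $\|v\|\le r_1$, and let $\|v\|\le r_0\le r_1$. Moving $v$ a distance $r_1-r_0$ in the direction $-M^\top S_J$ raises the regret by $(r_1-r_0)\|M^\top S_J\|$. So the regret against $v$ is at most

$$\Phi-(1-\delta)(r_1-r_0)\|S_J\|. \tag{5}$$

### B.2 Analysis of Algorithm 2

*Proof of Lemma 2.* The norm bounds hold because $\|u^{(i)}\|\le1$ and $\|Z^{(1)}\|<\tau$ at the start of each round. Let $N_i$ be the number of closed batches of stage $i$ contained in $J$, and put $X_i=52\eta\tau_iN_i$.

**Step 1: One stage.** Apart from its $N_i$ closed batches, $J$ contains at most two partial batches. On each of these, $u^{(i)}$ is constant and the gradient sum has norm at most $3\tau_i$. So Lemma 1 gives, for $\|v'\|\le\cos\theta$,

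$$\sum_J\langle g_t,M(u_t^{(i)}-v')\rangle\le2\tau_i\Big(\frac{22N_i^{2\beta}}\eta+4\eta N_i\Big)+24\tau_i\le X_i+\frac{\sigma_0}2\Lambda\tau_i. \tag{6}$$

The last step uses $N^{2\beta}\le\mu^{2\beta}(1+N/\mu)=\eta^2(\mu+N)$ and $\sigma_0\Lambda/2=68\eta\mu$, where $\eta\mu\ge1$.

**Step 2: Consecutive stages.** Let $i<s$. Split $J$ into the $N_{i+1}$ closed batches of stage $i+1$ and at most two remainders. Apply (6) to each piece, together with (5) for $r_0=0$. Each closed batch has gradient sum of norm at least $\Lambda\tau_i$. Its additive term is therefore at most $\frac{\sigma_0}2\Lambda\tau_i-\sigma_0\Lambda\tau_i=-\frac{\sigma_0}2\tau_{i+1}$. Since $\frac{\sigma_0}2\tau_{i+1}N_{i+1}=X_{i+1}/\lambda$, we get

$$\sum_J\langle g_t,Mu_t^{(i)}\rangle\le X_i-X_{i+1}/\lambda+\Lambda\tau_i. \tag{7}$$

For the last stage, (6) gives

$$\sum_J\langle g_t,M(u_t^{(s)}-v/\rho)\rangle\le X_s+\Lambda\tau_s. \tag{8}$$

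In (7) and (8), we may replace $\Lambda\tau_i$ by $\Lambda\min(\tau_i,\mathrm{osc}_J)$. Indeed, if $\mathrm{osc}_J<\tau_i$, then $J$ contains no closed batch of stage $i$ or higher. The $X$ terms vanish, and $J$ meets at most two batches of stage $i$. The left side is then at most $8\,\mathrm{osc}_J\le\Lambda\,\mathrm{osc}_J$.

Multiply the inequality for stage $i$ by $\rho\lambda^{s-i}$ and add. The $X$ terms telescope to

$$\rho\lambda^{s-1}X_1\le\tfrac12\rho\lambda^s\tau N_1. \tag{9}$$

**Step 3: The side channel.** If $\tau=1$, then (9) is at most $\lambda^s|J|/\tau$ because $N_1\le|J|$.

Otherwise, sum the identity $-2\langle g_t,Z\rangle=\|Z\|^2-\|Z+g_t\|^2+\|g_t\|^2$ over $J$, with $Z=Z^{(1)}$. The differences of squares telescope within each batch. A closed batch contributes at most $-\tau^2$. An initial partial batch contributes at most $2\tau\min(\tau,\mathrm{osc}_J)$. A partial batch that starts inside $J$ contributes at most zero. Hence

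$$\sum_J\langle g_t,y_t\rangle\le\rho\lambda^s\Big(\frac{|J|}{2\tau}-\frac{\tau N_1}2+\min(\tau,\mathrm{osc}_J)\Big).$$

The negative term cancels (9). The remaining minima have total weight at most $\rho\sum_{i=0}^s\lambda^i\le1$, by (2). This proves the lemma. ∎

### B.3 Analysis of the meta-algorithm

*Proof of Theorem 2.* The weights in Line 2 are nonnegative and sum to at most one. Also $\|(I+\zeta_t\Delta_t)^{-1}\|\le1/(1-\delta)$. So Lemma 2 and (2) give $\|u_t\|\le1$. A level uses its side channel only if $2^k>m$, and then $\lambda^s\le m^{b-1/2}$. Hence $\|f_t\|\le\varepsilon$.

Fix $M\in\mathcal M_\delta$ and $\|v\|\le r$. Let $z_t^k$ be the confidence used in round $t$, and define $g_t^{K+1}$ as in Line 4. Put $\ell_t^k=\langle g_t^k,M(u_t^k-v)+y_t^k\rangle$. Then

$$\langle g_t,M(u_t-v)\rangle=\sum_{k=0}^Kz_t^k\ell_t^k-\langle g_t^{K+1},Mv\rangle+\langle g_t,(M-I-\zeta_t\Delta_t)f_t\rangle. \tag{10}$$

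**Step 1: The subroutines.** For $n=2^k$, the parameters of level $k$ satisfy $\mu^{s-1}\le m_n\le\mu^s$. Thus $\tau_s\le\phi(n)$ and $\lambda^s/\tau\le\phi(n)/n$. Since $\phi(n)/n$ is nonincreasing, Lemma 2 gives, for every interval $E$ with $|E|\le2^k$,

$$\sum_E\ell_t^k\le\Lambda\,\mathrm{osc}_E(g^k)+\phi(|E|). \tag{11}$$

Lemma 2 also bounds the regret on $E$ by $\Phi_k$ for all comparators of norm at most $\rho\cos\theta$. By (5),

$$\sum_E\ell_t^k\le\Phi_k-\sigma\Big\|\sum_Eg_t^k\Big\|. \tag{12}$$

In Steps 2 and 3, fix a block $J$ of level $k$.

**Step 2: Levels $j\le k$.** Consider one block of level $j$. Its epochs have confidences $1/T,2/T,\dots,2^i/T$ for some $i$. By (12), the sum of $\ell_t^j$ is at most $-\Phi_j$ on every epoch but the last, and at most $\Phi_j$ on the last. So, on this block,

$$\sum_tz_t^j\ell_t^j\le\frac{\Phi_j}T\Big(2^i-\sum_{i'<i}2^{i'}\Big)=\frac{\Phi_j}T.$$

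The block $J$ contains $2^{k-j}$ such blocks, and $\Phi_j\le2\Lambda2^j$. Thus level $j$ contributes at most $2\Lambda$ on $J$.

**Step 3: Levels $j>k$.** On $J$, level $k$ has at most $K$ epochs with confidence below one. Within each, all prefix sums of $g^k$ have norm at most $2\Phi_k/\sigma+1$. Once the confidence is one, $g^{k+1}$ vanishes. So all prefix sums of $g^{k+1}$ on $J$ have norm at most $K(2\Phi_k/\sigma+1)$.

For $k<j\le K+1$, the vector $g_t^j$ is $g_t^{k+1}$ times a factor in $[0,1]$ that is nonincreasing on $J$. Summation by parts gives the same bound for its prefix sums. Hence $\mathrm{osc}_J(g^j)=O(K\phi(|J|))$. For $j=K+1$, this bounds the sum over $J$ of the middle term in (10).

For $k<j\le K$, the confidence $z_t^j\in[0,1]$ is nondecreasing on $J$. Thus $\sum_Jz_t^j\ell_t^j$ is a nonnegative combination of suffix sums of $\ell^j$, with total weight at most one. By (11), it is $O(K\phi(|J|))$.

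**Step 4: General intervals.** By Steps 2 and 3, the first two terms of (10) sum to $O(K^2\phi(|J|))$ on every block $J$. An interval of length $n$ is a disjoint union of blocks, with at most two of each level. Since $\phi(2^k)\le\phi(n)\sqrt{2^k/n}$ for $2^k\le n$, the total is $O(K^2\phi(n))$.

**Step 5: Simulating the side channel.** The losses in Line 6 have norm at most one. If $M=I$, the last term of (10) sums to $\varepsilon$ times the regret of $\zeta_t$ against $0$. This is $\tilde O(\varepsilon\sqrt n)$, which proves the nominal bound.

For general $M$, write

$$M-I-\zeta_t\Delta_t=(M-I-\Delta_t)+(1-\zeta_t)\Delta_t.$$

The sum is then $\varepsilon$ times the sum of two regrets: that of $\Delta_t$ against $M-I$, and that of $\zeta_t$ against $1$. The set $\mathcal M_\delta-I$ has Frobenius radius at most $\sqrt d$, so the sum is $\tilde O(\varepsilon\sqrt{dn})$. It is also at most $2\varepsilon n$, and hence it is $\tilde O(m^{b-1/2}\sqrt{d_nn})$. Both this quantity and $\phi(n)$ are $\tilde O(m_n^{b-1/2}\sqrt{d_nn})$, because $m_n\le m$ and $m_n\le d_n$. ∎

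### B.4 Proof of Theorem 3

**Step 1: The lower bound.** Apply Lemma 4 with $q=1$, $\ell=\lfloor d_T/2\rfloor$ and $k=\lfloor\sqrt{T/d_T}\rfloor$. The player's expected loss is zero. Its expected regret is therefore $r\,\mathbb E\|M^\top S_{[1:T]}\|=\Omega(d_T^\beta\sqrt T)$. If $\ell<\ell_0$, then $d_T$ is bounded. In that case $M=I$ and independent fair gradients $\pm e_1$ give $\Omega(\sqrt T)$.

**Step 2: The upper bound.** Run Algorithm 2 with $s=1$, $\mu=\max(d_T,\mu_0)$ and $\tau=\sqrt{T/d_T}$. Lemma 2 bounds $\mathcal R$ on every prefix by $\Lambda\tau+\lambda T/\tau=O(d_T^\beta\sqrt T)$.

If $d\ge T$, the side channel is unused. Otherwise, play $u_t+f_t$ with $f_t=\hat M_t^{-1}y_t$. Here $\hat M_t\in\mathcal M_\delta$ is chosen by projected online gradient descent on the losses $X\mapsto-\langle g_t,Xf_t\rangle$. The action is feasible by (2). The additional regret is

$$\sum_t\langle g_t,(M-\hat M_t)f_t\rangle=O(\lambda\sqrt{dT})=O(d^\beta\sqrt T).$$

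This proves Part 1. Let $\Gamma=\Theta(d_T^\beta\sqrt T)$ be the resulting bound.

**Step 3: Both guarantees at once.** Start with Algorithm 1 for the smaller error $\delta_0=\delta/\log T$. Its exponent satisfies $\beta_0\le\delta_0/2$, so $T^{\beta_0}\le\sqrt e$. With $\eta=T^{\beta_0-1/2}$, Lemma 1 gives, on every prefix,

$$\mathrm{Reg}(M_0,v)\le43\sqrt T\qquad\text{for all }M_0\in\mathcal M_{\delta_0},\ \|v\|\le\cos\theta. \tag{13}$$

If the nominal regret ever falls to $-\Gamma$ or below, switch to a fresh copy of the algorithm in Step 2. The final nominal regret is at most $43\sqrt T$ without a switch, and at most zero with one.

Consider the end of the first phase. Let $\mathcal L=\sum\langle g_t,u_t\rangle$ and $S=\sum g_t$ over that phase. The nominal regret changes by at most $2$ per round, so $\mathcal L+r\|S\|\ge-\Gamma-2$. By (13), $\mathcal L+\cos\theta\,\|S\|\le43\sqrt T$. Subtracting gives $\|S\|=O(\Gamma)$. Hence $\mathrm{Reg}(I,v)\ge-O(\Gamma)$ for all $\|v\|\le r$.

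Given $M\in\mathcal M_\delta$, put $M_0=I+(M-I)/\log T\in\mathcal M_{\delta_0}$. On the first phase,

$$\mathrm{Reg}(M,v)=\log T\cdot\mathrm{Reg}(M_0,v)-(\log T-1)\,\mathrm{Reg}(I,v)\le O(\Gamma\log T).$$

The second phase adds at most $\Gamma$. ∎

## C Details on adversarial tracking

*Proof of Theorem 4.*

**Part 1.** Given gradients $g_1,\dots,g_T$, use $l_1=0$, $l_{t+1}(x)=\langle g_t,x\rangle$ and $w_t=(I-M)u_t$. Then $\|w_t\|\le\delta$, and $x_{t+1}=u_t$ for every $M$. The controller's actions therefore depend only on past gradients and its own randomness. They define an algorithm for misaligned OLO.

The constant comparator $v$ has state $x_{t+1}^C=Mv+w_t$, so

$$l_{t+1}(x_{t+1})-l_{t+1}(x_{t+1}^C)=\langle g_t,M(u_t-v)\rangle.$$

Both the hypothesis and the conclusion of Theorem 1 transfer, with intervals shifted by one round.

**Part 2.** Let $\Psi_{t,i}=A_{t-1}\cdots A_{i+1}B_i$ for $i<t$. Choose $\nabla_t\in\partial l_t(x_t)$, with $\nabla_t=0$ for $t>T$. Put $H=\lceil\gamma^{-1}\log T\rceil$ and

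$$g_i=\frac\gamma{\kappa L}\sum_{t=i+1}^{i+H}\Psi_{t,i}^\top\nabla_t.$$

Then $\|g_i\|\le1$, and $g_i$ is known after round $i+H$. Run $H+1$ copies of Algorithm 3, one for each residue class modulo $H+1$. In round $i$, apply $U$ times the output of the corresponding copy. That copy receives $g_i$ before its next turn.

By convexity and (1), the regret on $\mathcal I$ against a comparator $u^C$ is at most

$$\sum_{t\in\mathcal I}\sum_{i<t}c_{t,i},\qquad c_{t,i}=\langle\Psi_{t,i}^\top\nabla_t,M(u_i-u_i^C)\rangle.$$

Here $|c_{t,i}|\le4\kappa LU(1-\gamma)^{t-i-1}$. Compare this sum with

$$\sum_{i\in\mathcal I}\sum_{t=i+1}^{i+H}c_{t,i}=\frac{\kappa L}\gamma\sum_{i\in\mathcal I}\langle g_i,M(u_i-u_i^C)\rangle.$$

They differ only in pairs $(i,t)$ that straddle an endpoint of $\mathcal I$ or have $t-i>H$. Each endpoint accounts for at most $4\kappa LU/\gamma^2$. The pairs with $t-i>H$ account for at most $4\kappa LU\,T(1-\gamma)^H/\gamma\le4\kappa LU/\gamma$.

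Each copy sees $\mathcal I$ as an interval of at most $\lceil|\mathcal I|/(H+1)\rceil$ of its own rounds. Let $\psi$ be the applicable bound of Theorem 2, which is nondecreasing in the length. The tracking regret is then at most

$$\frac{\kappa LU}\gamma(H+1)\,\psi\Big(\Big\lceil\frac{|\mathcal I|}{H+1}\Big\rceil\Big)+\frac{12\kappa LU}{\gamma^2}=\tilde O\big(\psi(|\mathcal I|)\big).\qquad∎$$
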